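\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Optimal Load Balancing in Federated Learning Using Finite Client Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized client selection for Federated Learning (FL), each client runs a small Markov chain that tells it when to participate. Javani and Wang let the state be the client's Age of Information (AoI), and found that states beyond the mean selection interval bring no gain. We ask how evenly a client can participate when its $M$ states may store anything. For every participation rate $p$ and every $M$, we determine the least variance of the number of selections in $T$ rounds. It lies between $TV_M(p)-1/4$ and $TV_M(p)+1$ for all $T$, where $V_M(p)$ is an explicit function of the two Farey neighbors of $p$. For almost every rate, $V_M(p)=M^{-3+o(1)}$, whereas age-based policies stop at a positive constant. The optimum is attained by a randomized modular counter, which also minimizes the variance of the selection interval. Finally, for federated averaging with unbiased weights, $V_M(p)$ gives the best worst-case constant in the participation error.
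\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} trains one model on data held by $n$ clients, of which only about $m$ communicate in a round. Random selection gives each client the right share $p=m/n$ of the rounds on average. Over a given stretch of training, however, some clients are selected much more often than others, and both the workload and the model are tilted toward them.

Javani and Wang \cite{jw1,jw2} proposed a decentralized remedy. Each client runs a finite Markov chain whose state is its Age of Information (AoI), and participates with a probability that depends on the state. They minimized the variance of the interval $X$ between two selections. Their optimum stops improving once the chain has $\lfloor n/m\rfloor+1$ states. They also measured, by simulation, the variance of the number $Y_T$ of selections in a window of $T$ rounds, and their policy was the best of the four tested.

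This raises a question about the chain itself: \emph{is age the best thing for a client to remember?} A client that stores only its age forgets, at each selection, whether it is ahead of its share or behind it. We therefore keep the number $M$ of states and the rate $p$ fixed, allow any chain, and minimize $\Var[Y_T]$. There are two reasons to study this quantity:
\begin{itemize}
\item \textbf{Accumulated Load:} $Y_T$ is the total work done by the client. Its variance reflects the correlations between successive intervals, which $\Var[X]$ does not.
\item \textbf{Training Error:} The growth rate of $\Var[Y_T]$ multiplies the data heterogeneity in the leading error term of federated averaging.
\end{itemize}

We make three contributions. First, we prove a lower bound on $\Var[Y_T]$ for every $M$-state policy and every window length. Second, we give one policy that meets this bound up to an additive $5/4$ for all $T$, and that also minimizes $\Var[X]$. It follows that age is the best use of memory for a specific range of $M$, and that beyond this range the optimal variance typically falls as $M^{-3}$. Third, we carry the result over to the convergence of federated averaging.

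\section{Related Work}
The convergence of FL under partial participation has been related to the variance of the aggregation weights in one round \cite{fraboni} and to their averages over a window \cite{wangji}. Markovian participation is studied in \cite{rodio,sun}. Hu et al.\ \cite{hu1,hu2} rank sampling schemes for stochastic gradient methods by their long-run covariance. Our convergence theorem is an instance of their principle. Our contribution is to minimize that covariance under a memory constraint.

The closest earlier results concern one waiting time. Aldous and Shepp \cite{aldous} showed by a martingale argument that the Erlang law is the least variable absorption time of a continuous-time chain with $M$ transient states. O'Cinneide \cite{ocinneide} extended this to the convex order. In discrete time, Telek \cite{telek} showed that the least variance at mean $\tau$ is
\begin{equation}\label{eq:telek}
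\begin{cases}
\tau^2/M-\tau, & M<\tau,\\
\phi(1-\phi), & M\ge\tau,
\end{cases}
\qquad \phi=\tau-\lfloor\tau\rfloor .
\end{equation}
The first expression also appears as the classical limit for ticking clocks \cite{budroni,olamaei}. For continuous-time clocks, see \cite{woods}. Formula \eqref{eq:telek} settles the long-run version of our problem when successive intervals are independent. With unlimited memory, the regular sequences $\lfloor(t+1)p\rfloor-\lfloor tp\rfloor$ studied by Hajek \cite{hajek} keep $Y_T-pT$ bounded. We know of no earlier solution for finite memory and dependent intervals.

Our answer resembles the Karpelevi\v{c} theorem \cite{karp}, which describes the eigenvalues of $M\times M$ stochastic matrices by arcs between Farey neighbors. The integer $r$ below is the exponent in Ito's form of that theorem \cite{ito}. Our counters have the cycle structure of the matrices that realize the arcs \cite{johnson,kirkland}, and our periodic grids play the role of the invariant polygons of Dmitriev and Dynkin \cite{dd}. Two recent proofs of the theorem use invariant polygons \cite{verbeken} and cycles on a torus \cite{torus}. Our lower bound also studies cycles on a torus, and we claim no priority for that viewpoint. It concerns the variance of a count rather than an eigenvalue, and it does not use the Karpelevi\v{c} theorem. Two other ingredients are a correlation inequality familiar from the local lemma \cite{scott} and the Motzkin--Straus inequality \cite{motzkin}.

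\section{System Model}
\subsection{Problem Setting}
{\bf Finite-memory selection.} Clients act independently, so we consider one of them. Let $S^{(t)}=1$ if it participates in round $t\ge0$, and $S^{(t)}=0$ otherwise. Fix $p\in(0,1)$, and write $\tau=1/p$ and $\phi=\tau-\lfloor\tau\rfloor$.

\begin{defn}
An \emph{$M$-state policy of rate $p$} has a state $s_t$ with at most $M$ values. Given the past, the pair $(S^{(t)},s_{t+1})$ is drawn from a law that depends only on $s_t$. The chain starts in a stationary distribution, and $P(S^{(t)}=1)=p$.
\end{defn}

As in \cite{jw2}, the transition probabilities are arbitrary real numbers, and the client does not consult the round number. Any counter that it keeps is part of its state.

{\bf Window load.} Let $Y_T=\sum_{t=0}^{T-1}S^{(t)}$. Our problem is to minimize $\Var[Y_T]$ over all $M$-state policies of rate $p$. For an irreducible policy, define the \emph{variance rate}
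\[
v=\lim_{T\to\infty}\Var[Y_T]/T .
\]
For such a policy, the Poisson equation provides a function $h$ for which
\begin{equation}\label{eq:poisson}
\xi_t=S^{(t)}-p+h(s_{t+1})-h(s_t)
\end{equation}
is a martingale difference sequence, and $v=\E[\xi_0^2]$. The steady-state interval $X$ between selections has mean $\tau$.

{\bf Farey neighbors.} If $p$ is a fraction with denominator at most $M$, set $V_M(p)=0$. Otherwise, let $a/b$ and $c/d$ be the nearest reduced fractions on the two sides of $p$ with denominators at most $M$. Label them so that $b\le d$, with $a=0$ if $M=1$. Put
\[
x=|pb-a|,\qquad y=|pd-c|,\qquad r=\lfloor M/b\rfloor,
\]
and define
\begin{equation}\label{eq:V}
V_M(p)=xy\Bigl(x+\frac yr\Bigr).
\end{equation}
It is classical that $\delta=bc-ad$ equals $\pm1$ and that $b+d>M$. Hence
\begin{equation}\label{eq:farey}
dx+by=1,\qquad M/2<d\le M,\qquad M/2<rb\le M .
\end{equation}
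Thus $\kappa=x+y/r$ is a convex combination of $1/d$ and $1/(rb)$, and
\begin{equation}\label{eq:kappa}
1/M\le\kappa<2/M .
\end{equation}

\subsection{Client Selection Policy}
We compare two policies.
\begin{enumerate}
\item \textbf{Age-Based Selection \cite{jw2}:}\\
The state is the age, truncated at $M-1$. Successive intervals are independent, so $v=p^3\Var[X]$. For $M>\lfloor\tau\rfloor$, the best choice has $\Var[X]=\phi(1-\phi)$.

\item \textbf{Farey Counter:}\\
The state is a register in $\{0,\dots,N-1\}$. In each round the client adds a step modulo $N$, and it participates when the register overflows. It normally adds the \emph{regular} step. In $r$ special states it may add an \emph{alternative} step instead. With $\beta=y/(y+rx)$, the parameters are:
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
 & $d\ge rb$ & $d<rb$\\
\midrule
Modulus $N$ & $d$ & $rb$\\
Regular step & $c$ & $ra$\\
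Alternative step & $c-\delta$ & $ra+\delta$\\
Its probability & $\beta$ & $1-\beta$\\
\bottomrule
\end{tabular}
\end{center}
The special states are $0,\dots,r-1$ if the alternative step is the smaller one, and $N-r,\dots,N-1$ otherwise. If $p=k/N$ in lowest terms with $N\le M$, the counter simply adds $k$ modulo $N$.
\end{enumerate}

\subsection{Mathematical Analysis of Finite-Memory Selection}
The first two theorems are our main result. All proofs are in the Appendix.

\begin{theorem}\label{th:lower}
Every $M$-state policy of rate $p$ satisfies, for all $T\ge1$,
\[
\Var[Y_T]\ \ge\ T\,V_M(p)-\tfrac14 .
\]
\end{theorem}

\begin{theorem}\label{th:upper}
The Farey counter is an irreducible $M$-state policy of rate $p$ with variance rate $V_M(p)$. For all $T\ge1$, it satisfies
\[
\Var[Y_T]\ \le\ T\,V_M(p)+1 .
\]
Its interval variance $\Var[X]$ equals \eqref{eq:telek}. If $M\ge\tau$, then every interval is $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$.
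\end{theorem}

\textbf{Remark 1.} The least variance rate is therefore exactly $V_M(p)$. Under any irreducible $M$-state policy, $X$ is the absorption time of a chain with at most $M$ transient states. By \eqref{eq:telek}, the counter also minimizes $\Var[X]$, so the two objectives do not conflict. For $M<\tau$, it is the known ladder chain of \cite{telek,budroni}, and Theorem \ref{th:lower} adds that dependent intervals cannot lower its variance rate.

The next theorem describes the value of additional states.

\begin{theorem}\label{th:memory}
The optimal variance rate has the following properties.
\begin{itemize}
\item We always have $V_M(p)<M^{-2}$. If $|p\ell-k|\ge\epsilon/\ell>0$ for all integers $k$ and $1\le\ell\le M$, then
\[
\frac{\epsilon^2}{M^3}\le V_M(p)\le\frac{2}{\epsilon M^3}.
\]
For almost every $p$, $V_M(p)=M^{-3+o(1)}$.
\item Let $\tau>2$ not be an integer, and let $M\ge\lceil\tau\rceil$. The best age-based policy has the least variance rate among $M$-state policies if and only if $M<2\lfloor\tau\rfloor$.
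\end{itemize}
\end{theorem}

\textbf{Remark 2.} For a badly approximable rate, one $\epsilon$ works for all $M$. Then $\Theta(T^{1/3})$ states are necessary and sufficient to keep $\Var[Y_T]\le2$. Under any age-based policy of that rate, the variance grows linearly in $T$ with slope at least $p^3\phi(1-\phi)$, however many states it has.

\section{Convergence Analyses}
Let $F=\sum_iq_iF_i$ be the global loss, where $\sum_iq_i=1$, and let $\theta^*$ be its minimizer. Client $i$ runs an irreducible policy with rate $p_i=mq_i\in(0,1)$ and variance rate $v_i$, independently of the other clients. When selected, it takes $K$ stochastic gradient steps of size $\eta_t$ from $\theta^t$ and obtains $\theta_i^{t+1}$. The server uses the unbiased rule
\begin{equation}\label{eq:fedavg}
\theta^{t+1}=\theta^t+\frac1m\sum_{i=1}^nS_i^{(t)}(\theta_i^{t+1}-\theta^t),
\end{equation}
starting from a fixed $\theta^0$.

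\begin{assump}\label{as:1}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex.
\end{assump}

\begin{assump}\label{as:2}
The stochastic gradients are unbiased and have variance at most $\sigma^2$. The mini-batches are independent of each other and of the selection chains.
\end{assump}

\begin{theorem}\label{th:fl}
Under Assumptions \ref{as:1} and \ref{as:2}, let $\eta_t=1/(\mu K(t+\gamma))$ with $\gamma>0$. Then
\[
\limsup_{t\to\infty}\ t\,\E\|\theta^t-\theta^*\|^2\le\frac{\Psi}{\mu^2},
\]
where
\[
\Psi=\frac1{m^2}\sum_{i=1}^nv_i\|\nabla F_i(\theta^*)\|^2+\frac{\sigma^2}{mK}.
\]
If $F_i(\theta)=\frac\mu2\|\theta-\theta_i^*\|^2$ and the gradient variance is exactly $\sigma^2$, then the limit exists and equals $\Psi/\mu^2$.
\end{theorem}

\textbf{Remark 3.} By Theorems \ref{th:lower} and \ref{th:upper}, the best constant available to independent $M$-state clients under this algorithm is obtained by putting $v_i=V_M(p_i)$. The one-round weight variance $\Sigma=\sum_ip_i(1-p_i)/m^2$ is the same for all these policies, so it cannot distinguish them.

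\textbf{Remark 4.} Rule \eqref{eq:fedavg} divides by the expected number of participants. The rule in \cite{jw2} divides by their actual number, and Theorem \ref{th:fl} does not cover it. Theorems \ref{th:lower}--\ref{th:memory} do not depend on the aggregation rule.

\section{Numerical Results}
Table \ref{tab} evaluates our formulas in the setting of \cite{jw2}, where $n=100$ and $m=15$. The entries are exact values rather than simulation results.

\begin{table}[htbp]
\centering
\caption{Variance rate $v\times10^4$ at $p=0.15$.}\label{tab}
\begin{tabular}{@{}ccccc@{}}
\toprule
$M$ & $a/b,\ c/d$ & $r$ & Best age-based & Optimal\\
\midrule
1 & $0/1,\ 1/1$ & 1 & 1275 & 1275\\
3 & $0/1,\ 1/3$ & 3 & 577.5 & 275\\
6 & $0/1,\ 1/6$ & 6 & 37.5 & 25\\
7--11 & $1/6,\ 1/7$ & 1 & 7.5 & 7.5\\
12 & $1/6,\ 1/7$ & 2 & 7.5 & 6.25\\
13 & $1/7,\ 2/13$ & 1 & 7.5 & 2.5\\
14--19 & $1/7,\ 2/13$ & 2 & 7.5 & 1.875\\
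$\ge20$ & -- & -- & 7.5 & 0\\
\bottomrule
\end{tabular}
\end{table}

The experiments in \cite{jw2} use maximum age $10$, that is, $M=11$. At this size their policy has the least variance rate of all policies, and one more state is enough to beat it. With $M=14$, the counter adds $2$ modulo $14$, except that in states $12$ and $13$ it adds $3$ with probability $2/3$. Its intervals have the same distribution on $\{6,7\}$ as those of the age-based policy, and its variance rate is four times smaller.

\section{Conclusions}
We found the most even participation that a client can achieve with a given number of states, exactly in the long run and up to an additive constant in every window. The answer depends on how well the rate is approximated by fractions with denominator at most $M$. For a non-integer mean interval $\tau>2$, age is an optimal state variable for $\lceil\tau\rceil\le M<2\lfloor\tau\rfloor$. With more states, a randomized counter has a lower variance rate and equally regular intervals. We do not know whether the same counter also optimizes the large deviations of $Y_T$.

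\appendix
In Lemmas \ref{lem:arith}--\ref{lem:mart}, we assume that $p$ is not a fraction with denominator at most $M$, and we write $V=V_M(p)=xy\kappa$. The lower bound compares a policy with a walk that advances by $p$ and is then rounded to a periodic grid. The variance of that walk is expressed through its cycles, and Lemma \ref{lem:arith} bounds their contribution.

A \emph{type} is a pair $u=(\ell_u,k_u)$ of coprime integers with $1\le\ell_u\le M$. Put
\[
D_u=\delta(k_u-p\ell_u)\ne0,\qquad r_u=\lfloor M/\ell_u\rfloor .
\]
The type $(b,a)$ has $D_u=-x$ and $r_u=r$. The type $(d,c)$ has $D_u=y$ and $r_u=1$.

\begin{lemma}\label{lem:arith}
Let $u,u'$ be types with $D=-D_u>0$ and $D'=D_{u'}>0$. Then
\begin{equation}\label{eq:arith}
\frac{y}{r_u}\Bigl(2-\frac y{D'}\Bigr)+\frac{x}{r_{u'}}\Bigl(2-\frac xD\Bigr)
\ge V\Bigl(\frac{\ell_u}D+\frac{\ell_{u'}}{D'}\Bigr).
\end{equation}
\end{lemma}

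\begin{proof} (\textbf{Lemma \ref{lem:arith}})\\
The vectors $(b,a)$ and $(d,c)$ form a basis of $\Z^2$. Since $b+d>M$, a type has exactly one positive coordinate in this basis. Therefore
\[
u=I(b,a)-J(d,c),\qquad u'=J'(d,c)-I'(b,a),
\]
with $I,J'\ge1$ and $J,I'\ge0$. By coprimality, $J=0$ forces $I=1$, and $I'=0$ forces $J'=1$. We have $D=xI+yJ$ and $D'=xI'+yJ'$. By \eqref{eq:farey}, $x\ell_u=bD-J$ and $y\ell_{u'}=dD'-I'$. So the right side of \eqref{eq:arith} equals
\[
\kappa\,(1-yJ/D-xI'/D').
\]
Let $\Delta$ be the left side of \eqref{eq:arith} minus the right side.

\emph{Case 1: $J=I'=0$.} Both sides equal $\kappa$.

\emph{Case 2: $J=0$ and $I'\ge1$.} With $\rho=r_{u'}$,
\[
D'\Delta=\frac{x^2I'}{\rho}+\frac{y^2(J'-1)}r+xy\Bigl(\frac{2I'}r+\frac{J'}\rho-J'\Bigr).
\]
It suffices to show that $\rho I'\ge rJ'(\rho-1)/2$. From $\rho\ell_{u'}\le M$ we get $\rho bI'\ge\rho dJ'-M$. If $J'\ge2$, then
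\[
\rho bI'\ge MJ'(\rho-1)/2\ge rbJ'(\rho-1)/2 .
\]
If $J'=r=1$, the claim follows from $I'\ge1$. If $J'=1$ and $r\ge2$, we use $d>M-b\ge(r-1)b$ to get
\[
\rho bI'>(\rho-1)d-b\ge\bigl((\rho-1)(r-1)-1\bigr)b .
\]
By integrality, $\rho I'\ge(\rho-1)(r-1)\ge r(\rho-1)/2$.

\emph{Case 3: $J\ge1$ and $I'=0$.} Here
\[
D\Delta=x^2(I-1)+\frac{y^2J}{r_u}+xy\Bigl(\frac I{r_u}+2J-\frac Ir\Bigr).
\]
This is nonnegative if $r_u\le r$. Otherwise $\ell_u<b$, so $b(I-1)<dJ<(r+1)bJ$. Then $I\le(r+1)J\le2rJ$, and again $\Delta\ge0$.

\emph{Case 4: $J,I'\ge1$.} Now $D,D'\ge x+y$, so $x/D+y/D'\le1$. This gives $2-y/D'\ge2x/D$. By \eqref{eq:kappa}, $1/r_u\ge\ell_u/M\ge\kappa\ell_u/2$. Thus the first term on the left of \eqref{eq:arith} is at least $V\ell_u/D$. In the same way, the second is at least $V\ell_{u'}/D'$.
\end{proof}

A \emph{grid} is a nonempty set $G\subset\mathbb R$ with $G+1=G$ and at most $M$ points in $[0,1)$. For $g\in G$, let $g^+$ be the next grid point, and let $\lambda(g)$ be the largest grid point not exceeding $g+p$. The \emph{rounding walk} moves from $g$ to $\lambda(g)$ or $\lambda(g)^+$, with the probabilities that give mean $g+p$.

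Two moves of this walk can cross. To remove the crossings, we split moves into edges of duration $0$ or $1$. Every $g$ has an edge of duration $1$ to $\lambda(g)$. If $g+p\notin G$, it has one more edge:
\begin{itemize}
\item of duration $0$ to $g^+$, if $\lambda(g^+)=\lambda(g)$;
\item of duration $1$ to $\lambda(g)^+$, otherwise.
\end{itemize}
For an edge $e$ from $g$ to $g'$ with duration $\ell(e)$, put $\xi(e)=g'-g-p\ell(e)$. A single outgoing edge has $\xi=0$, and two outgoing edges have values of opposite signs. Choose the edge probabilities $P(e)$ so that $\xi$ has mean zero at every node.

Edges of duration $0$ preserve $\lambda$, so fewer than $M$ of them occur in a row. Starting from $g$, the first edge of duration $1$ ends at $\lambda(g)$ or $\lambda(g)^+$, and its endpoint has mean $g+p$ by optional stopping. Hence the edges reproduce the rounding walk.

Modulo $1$, we obtain a directed multigraph with at most $M$ nodes. A \emph{cycle} means a simple directed cycle of this graph, with loops allowed and parallel edges distinguished. It has a total duration $\ell\in\{1,\dots,M\}$ and an integer total displacement $k$. The values of $\xi$ along it sum to $k-p\ell$.

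\begin{lemma}\label{lem:cycles}
The pair $(\ell,k)$ of every cycle is a type. Node-disjoint cycles have the same type.
\end{lemma}

\begin{proof} (\textbf{Lemma \ref{lem:cycles}})\\
Lift cycles to doubly infinite paths in $G\times\Z$, where the second coordinate is time. Let $\zeta(t)$ be the first position of a lifted path $\zeta$ at time $t$.

Suppose that $\zeta,\zeta'$ are disjoint and $\zeta(t)<\zeta'(t)$. At time $t$, each path moves upward through consecutive grid points. So they leave time $t$ from points $g<g'$. An edge of duration $1$ from $g$ ends at or below $\lambda(g^+)$, and one from $g'$ ends at or above $\lambda(g')\ge\lambda(g^+)$. By disjointness, $\zeta(t+1)<\zeta'(t+1)$. Thus disjoint paths have the same order at all times, positive and negative. In particular, disjoint cycles have the same slope $k/\ell$.

It remains to prove coprimality. Suppose that $(\ell,k)=j(\ell_0,k_0)$ with $j\ge2$. Since the cycle is simple, a lift $\zeta$ meets its translate only if the translation in time and position is a multiple of $(\ell,k)$. Hence $\zeta(t+\ell_0)-k_0-\zeta(t)$ has a constant nonzero sign. But its sum over $t=0,\ell_0,\dots,(j-1)\ell_0$ is zero, a contradiction.
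\end{proof}

Fix a closed communicating class $\mathcal N$ of the multigraph. Let each node of $\mathcal N$ choose one outgoing edge independently, according to $P$. The chosen edges contain at least one cycle, and their cycles are disjoint. By Lemma \ref{lem:cycles}, these cycles have a common type. Let $w_u$ be the probability that there is exactly one cycle and it has type $u$. Let $w_u^{(2)}$ be the probability that there are exactly two and they have type $u$.

\begin{lemma}\label{lem:two}
Suppose that the probability $\Phi_u$ of choosing no cycle of type $u$ is positive. Then
\[
2w_u^{(2)}\le\Bigl(1-\frac1{r_u}\Bigr)\frac{w_u^2}{\Phi_u}.
\]
\end{lemma}

\begin{proof} (\textbf{Lemma \ref{lem:two}})\\
All cycles $C,C'$ below have type $u$. Let $P(C)$ be the product of the edge probabilities of $C$. For $U\subseteq\mathcal N$, let $\Phi(U)\ge\Phi_u$ be the probability that no chosen cycle of type $u$ lies inside $U$. At most one chosen cycle passes through a node $g\in U$, so
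\begin{equation}\label{eq:rec}
\frac{\Phi(U)}{\Phi(U\setminus g)}=1-\sum_{C:\,g\in C\subseteq U}P(C)\frac{\Phi(U\setminus C)}{\Phi(U\setminus g)} .
\end{equation}
We claim that the left side does not decrease when $U$ is replaced by a subset $U'\ni g$. Use induction on $|U|$. For $C\subseteq U'$, remove the nodes of $C\setminus g$ one at a time and apply the induction hypothesis to each removal. This gives
\[
\frac{\Phi(U\setminus C)}{\Phi(U\setminus g)}\ge\frac{\Phi(U'\setminus C)}{\Phi(U'\setminus g)} .
\]
The other terms of the sum in \eqref{eq:rec} are nonnegative, so the claim follows.

Let $C,C'$ be disjoint. Removing the nodes of $C$ one at a time from $\mathcal N$ and from $\mathcal N\setminus C'$, the claim gives
\[
\Phi(\mathcal N)\,\Phi(\mathcal N\setminus(C\cup C'))\le\Phi(\mathcal N\setminus C)\,\Phi(\mathcal N\setminus C').
\]
By Lemma \ref{lem:cycles}, the probability that $C$ is the only chosen cycle is $Q_C=P(C)\Phi(\mathcal N\setminus C)$. The probability that $C,C'$ are the only ones is $P(C)P(C')\Phi(\mathcal N\setminus(C\cup C'))$, which is therefore at most $Q_CQ_{C'}/\Phi_u$.

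The Motzkin--Straus inequality \cite{motzkin} states that a graph with no clique larger than $j$ and with nonnegative vertex weights $Q$ satisfies
\[
2\sum_{\text{edges }\{C,C'\}}Q_CQ_{C'}\le\Bigl(1-\frac1j\Bigr)\Bigl(\sum_CQ_C\Bigr)^2 .
\]
Join two cycles when they are disjoint. Each has at least $\ell_u$ nodes, so we may take $j=r_u$. Finally, $\sum_CQ_C=w_u$.
\end{proof}

\begin{lemma}\label{lem:round}
From any starting point, the rounding walk $(Z_t)$ satisfies
\begin{equation}\label{eq:liminf}
\liminf_{T\to\infty}\frac1T\,\E(Z_T-Z_0-pT)^2\ge V .
\end{equation}
\end{lemma}

\begin{proof} (\textbf{Lemma \ref{lem:round}})\\
The second moment in \eqref{eq:liminf} is the expected sum of $\xi(e)^2$ up to the $T$-th edge of duration $1$. The walk eventually enters a closed class $\mathcal N$. By the ergodic theorem and Fatou's lemma, it suffices to show that
\[
v_{\mathcal N}=\E_\pi[\xi(e)^2]\,/\,\E_\pi[\ell(e)]\ \ge\ V,
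\]
where $\pi$ is the stationary distribution on $\mathcal N$.

\emph{Step 1: a cycle formula.} For real $z$, define a matrix on $\mathcal N$ by
\[
B(z)_{gg'}=\sum_{e:\,g\to g'}P(e)\,e^{z\delta\xi(e)-z^2v_{\mathcal N}\ell(e)/2}.
\]
Its left Perron probability vector $\pi_z$ tends to $\pi$ as $z\to0$. The entries of $B(z)\mathbf 1-\mathbf 1$ are
\[
\tfrac{z^2}2\,\E[\xi(e)^2-v_{\mathcal N}\ell(e)\mid g]+O(z^3).
\]
So the Perron root $\pi_zB(z)\mathbf 1$ is $1+o(z^2)$, and $\det(\mathrm{Id}-B(z))=o(z^2)$.

The determinant is linear in each row. It is therefore the expectation of the corresponding determinant for independently chosen edges:
\[
\det(\mathrm{Id}-B(z))=\E\prod_{C\text{ chosen}}\bigl(1-e^{zD_C-z^2v_{\mathcal N}\ell_C/2}\bigr),
\]
where $D_C,\ell_C$ refer to the type of $C$. Choices with three or more cycles contribute $O(z^3)$. The coefficients of $z$ and $z^2$ must vanish, which gives
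\begin{align}
\sum_uw_uD_u&=0,\label{eq:first}\\
v_{\mathcal N}\sum_uw_u\ell_u&=\sum_u\bigl(w_u-2w_u^{(2)}\bigr)D_u^2.\label{eq:second}
\end{align}

\emph{Step 2: separating the signs.} A spanning tree directed toward a root, together with an edge leaving the root, has exactly one cycle. Hence some $w_u$ is positive. Let $\sum_-$ and $\sum_+$ run over the types with $D_u<0$ and $D_u>0$. By \eqref{eq:first},
\[
H=\sum\nolimits_-w_u|D_u|=\sum\nolimits_+w_u|D_u|>0 .
\]
Put $W_\pm=\sum_\pm w_u$. The numbers $\chi_u=w_u|D_u|/H$ form a probability distribution on each side. Denote the two expectations by $\E_\pm$.

Cauchy--Schwarz gives $\sum_-w_uD_u^2\ge H^2/W_-$. For $D_u<0$ we have $\Phi_u\ge W_+>0$. Lemma \ref{lem:two} and $\chi_u^2\le\chi_u$ then give
\[
\sum\nolimits_-2w_u^{(2)}D_u^2\le\frac{H^2}{W_+}\bigl(1-\E_-[1/r_u]\bigr).
\]
The same two bounds hold with the signs exchanged. Insert all four in \eqref{eq:second} and divide by $H$:
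\begin{multline}\label{eq:avg}
v_{\mathcal N}\Bigl(\E_-\frac{\ell_u}{|D_u|}+\E_+\frac{\ell_u}{|D_u|}\Bigr)\\
\ge\frac H{W_+}\E_-\frac1{r_u}+\frac H{W_-}\E_+\frac1{r_u}.
\end{multline}

\emph{Step 3: averaging.} We have $W_\pm/H=\E_\pm[1/|D_u|]$. The inequality $1/z\ge2y-y^2z$ for $z>0$, and the same one with $x$, give
\[
\frac H{W_+}\ge y\,\E_+\Bigl[2-\frac y{|D_u|}\Bigr],\quad
\frac H{W_-}\ge x\,\E_-\Bigl[2-\frac x{|D_u|}\Bigr].
\]
Draw $u$ from the negative side and $u'$ from the positive side independently. The right side of \eqref{eq:avg} is then at least the mean of the left side of \eqref{eq:arith}. By Lemma \ref{lem:arith}, it is at least $V$ times the bracket on the left of \eqref{eq:avg}. Hence $v_{\mathcal N}\ge V$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $(Z_t)$ be an adapted process with values in a grid and bounded increments. If $\E[Z_{t+1}-Z_t\mid\mathcal F_t]=p$ for all $t$, then \eqref{eq:liminf} holds.
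\end{lemma}

\begin{proof} (\textbf{Lemma \ref{lem:mart}})\\
For a convex function $f$ on $\mathbb R$, let $\hat f$ be its piecewise linear interpolation on the grid. Put $(\mathcal Rf)(z)=\hat f(z+p)$, which is again convex. By Jensen's inequality,
\[
\E[f(Z_{t+1})\mid\mathcal F_t]=\E[\hat f(Z_{t+1})\mid\mathcal F_t]\ge(\mathcal Rf)(Z_t),
\]
with equality for the rounding walk. By induction, $\E[f(Z_T)\mid\mathcal F_0]\ge(\mathcal R^Tf)(Z_0)$, again with equality for the rounding walk. Condition on $Z_0=g$, take $f(z)=(z-g-pT)^2$, and apply Lemma \ref{lem:round}.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{th:lower}})\\
We may assume that $V=V_M(p)>0$. Fix $T$. Put $h_t(s)=\E[Y_t-pt\mid s_0=s]$ and
\[
\psi_{t,j}=S^{(j)}-p+h_t(s_{j+1})-h_{t+1}(s_j).
\]
For each $t$, this is a stationary martingale difference sequence in $j$. The decomposition
\[
Y_T-pT=h_T(s_0)+\sum_{j=0}^{T-1}\psi_{T-1-j,\,j}
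\]
is orthogonal. Let $\bar h$ and $\bar\psi_j$ be the averages of $h_t$ and $\psi_{t,j}$ over $0\le t<T$. Stationarity and convexity give
\begin{equation}\label{eq:window}
\Var[Y_T]\ge\E[h_T(s_0)^2]+T\,\E[\bar\psi_0^2].
\end{equation}
Since $h_0=0$,
\[
\bar\psi_j=S^{(j)}-p+\bar h(s_{j+1})-\bar h(s_j)-h_T(s_j)/T .
\]

We replace the last term by random integers. Given the whole process, draw independent variables $R_j$ that equal $-\operatorname{sgn}h_T(s_j)$ with probability $|h_T(s_j)|/T\le1$, and $0$ otherwise. The process
\[
Z_t=\bar h(s_t)+\sum_{j<t}(S^{(j)}+R_j)
\]
takes values in the grid $\{\bar h(s)\}+\Z$. Moreover,
\[
Z_{j+1}-Z_j-p=\bar\psi_j+\bigl(R_j+h_T(s_j)/T\bigr)
\]
is a stationary martingale difference sequence, and its two terms are orthogonal. Lemma \ref{lem:mart} gives
\[
V\le\E[\bar\psi_0^2]+\E|h_T(s_0)|/T .
\]
Combining this with \eqref{eq:window},
\[
TV-\Var[Y_T]\le\E\bigl[|h_T(s_0)|-h_T(s_0)^2\bigr]\le\tfrac14 .\qedhere
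\]
\end{proof}

\begin{proof} (\textbf{Theorem \ref{th:upper}})\\
If $V_M(p)=0$, the counter makes $\lfloor pT\rfloor$ or $\lceil pT\rceil$ selections in any $T$ rounds, and all claims follow. Assume that $V_M(p)>0$. Both step sizes lie in $[0,N]$, because $a/b,c/d\in[0,1]$ and $\delta$ is the sign of $c/d-a/b$.

\emph{Step 1: the transition graph.} List the special states as $z_0,z_0+\delta,\dots,z_0+(r-1)\delta$. We show that they lie on a \emph{main cycle} with $d$ rounds and $c$ selections. We also show that each has a \emph{side cycle} with $b$ rounds and $a$ selections, which is entered with probability $\beta$ and meets no other special state.

Suppose that $d\ge rb$. The regular steps form the main cycle, which visits all states. Since $bc\equiv\delta\pmod d$, the listed special states are $b$ steps apart on it, and the remaining gap is at least $b$. An alternative step followed by $b-1$ regular steps adds $bc-\delta=aN$. This is the side cycle. It consists of the special state and its $b-1$ predecessors on the main cycle.

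Suppose that $d<rb$. The regular steps form $r$ cycles of length $b$, one for each residue modulo $r$. Each adds $aN$ and contains one special state. These are the side cycles, and they cover all states. An alternative step followed by $b-1$ regular steps leads from each listed special state, except the last, to the next one. From the last, it takes the number $j\in\{1,\dots,b\}$ of rounds with $ja\equiv-\delta\pmod b$ to reach $z_0$. Since $ad\equiv-\delta\pmod b$ and $(r-1)b<d<rb$, we have $j=d-(r-1)b$. This closes a main cycle of length $d$, which adds $dra+r\delta=cN$.

In both cases the chain is irreducible.

\emph{Step 2: the rate and the variance rate.} One circuit of the main cycle includes a number $A$ of side cycles, where $A$ is a sum of $r$ independent geometric variables with mean $\beta/(1-\beta)=y/(rx)$. Thus
\[
\E A=\frac yx,\qquad \Var[A]=\frac yx\Bigl(1+\frac y{rx}\Bigr).
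\]
The circuit lasts $d+bA$ rounds, with mean $1/x$. Its number of selections minus $p$ times its duration is $\delta(y-xA)$, which has mean zero. So the rate is $p$. Circuits are independent and identically distributed, and the renewal-reward formula gives
\[
v=\frac{x^2\Var[A]}{1/x}=xy\Bigl(x+\frac yr\Bigr).
\]

\emph{Step 3: finite windows.} Let $\Lambda=Y_T-pT$. Take $h$ from \eqref{eq:poisson}, and let $h^*$ be the corresponding function for the time-reversed policy. Then
\begin{align}
\E[\Lambda\mid s_0]&=\E[h(s_0)-h(s_T)\mid s_0],\label{eq:fwd}\\
\E[\Lambda\mid s_T]&=\E[h^*(s_T)-h^*(s_0)\mid s_T].\label{eq:bwd}
\end{align}
Lift the register to $\Z$. Its two steps differ by one, so two copies that move together after meeting never change order. Compare copies started at $z$ and $z'+N$, where $0\le z,z'<N$. This shows that $\E[\Lambda\mid s_0=z]\le\E[\Lambda\mid s_0=z']+1$. Averaging \eqref{eq:fwd} over $T$, we find that $h$ ranges over an interval of length at most $1$. The same argument applies to the reversed register and $h^*$. Both functions therefore have variance at most $1/4$.

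By \eqref{eq:fwd}, $2\E[\Lambda h(s_0)]=\E(h(s_T)-h(s_0))^2$. Together with \eqref{eq:bwd}, this gives
\begin{align*}
Tv&=\E\bigl(\Lambda+h(s_T)-h(s_0)\bigr)^2\\
&=\Var[Y_T]+2\operatorname{Cov}\bigl(h^*(s_T)-h^*(s_0),\,h(s_T)\bigr)\\
&\ge\Var[Y_T]-1 .
\end{align*}

\emph{Step 4: the intervals.} If $M<\tau$, the neighbors are $0/1$ and $1/M$. The register advances by one with probability $pM$ and otherwise stays. Hence $X$ is a sum of $M$ independent geometric variables, and $\Var[X]=\tau^2/M-\tau$.

If $M\ge\tau$, both neighbors lie in $[1/\lceil\tau\rceil,1/\lfloor\tau\rfloor]$. Let $f_-$ and $f_+$ be the maps of $\Z$ that add the smallest and the largest available step. They are nondecreasing and commute with translation by $N$. One of them uses only regular steps, and all states are periodic under it. Under the other, the special states are periodic by Step 1. By the placement of the special states, $0$ is periodic under $f_-$ and $N-1$ is periodic under $f_+$, in each case along a main or side cycle.

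Thus $f_-^\ell(0)=kN$ for some $(\ell,k)\in\{(b,a),(d,c)\}$. Let $f=f_-^{\lceil\tau\rceil}-N$. If $f(0)<0$, monotonicity would give $f^\ell(0)<0$. But $f^\ell(0)=(k\lceil\tau\rceil-\ell)N\ge0$. Hence $f_-^{\lceil\tau\rceil}(0)\ge N$, and any $\lceil\tau\rceil$ consecutive rounds contain a selection. Symmetrically, $f_+^{\lfloor\tau\rfloor}(N-1)\le2N-1$, and any $\lfloor\tau\rfloor$ consecutive rounds contain at most one. So $X\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$. Since $\E X=\tau$, we get $\Var[X]=\phi(1-\phi)$.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{th:memory}})\\
For the first part, we may assume that $V_M(p)>0$. By \eqref{eq:farey}, $xy\le1/(4bd)<1/(2bM)$. With \eqref{eq:kappa}, this gives
\[
xy/M\le V_M(p)<1/(bM^2).
\]
Under the stated condition, $x,y\ge\epsilon/M$. Also $\epsilon/b\le x<1/d<2/M$, so $b>\epsilon M/2$. Both bounds follow. By the Borel--Cantelli lemma, almost every $p$ satisfies the condition with $\epsilon=M^{-o(1)}$.

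For the second part, let $j=\lfloor\tau\rfloor\ge2$. For $j+1\le M\le2j$, the neighbors are $1/j$ and $1/(j+1)$, so $x=p\phi$ and $y=p(1-\phi)$. If $M<2j$, then $r=1$ and $V_M(p)=p^3\phi(1-\phi)$, which is the best age-based value. At $M=2j$ we have $r=2$, and $V_M(p)$ is strictly smaller. By Theorems \ref{th:lower} and \ref{th:upper}, $V_M(p)$ is nonincreasing in $M$.
\end{proof}

\begin{proof} (\textbf{Theorem \ref{th:fl}})\\
We use the standard Poisson-equation method of stochastic approximation. Put $\alpha_t=K\eta_t$ and $e_t=\theta^t-\theta^*$. Write $\mathcal O(\alpha)$ for a random vector whose $L^2$ norm is at most $C\alpha(1+(\E\|e_t\|^2)^{1/2})$, with $C$ independent of $t$.

Define the local update for every client, selected or not. By smoothness, all local iterates and $\theta^{t+1}$ equal $\theta^t+\mathcal O(\alpha_t)$. Hence
\[
\theta_i^{t+1}-\theta^t=-\alpha_t\bigl(\nabla F_i(\theta^t)+\nu_{i,t}\bigr)+\mathcal O(\alpha_t^2),
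\]
where $\nu_{i,t}$ is the average of the $K$ gradient errors. Given the past and the selection chains, the $\nu_{i,t}$ are independent and centered, with second moment at most $\sigma^2/K$.

Let $s_{i,t}$, $h_i$ and $\xi_{i,t}$ be the objects in \eqref{eq:poisson} for client $i$. Define
\begin{align*}
z_t&=e_t-\frac{\alpha_t}m\sum_ih_i(s_{i,t})\nabla F_i(\theta^t),\\
W_t&=\frac1m\sum_i\bigl(\xi_{i,t}\nabla F_i(\theta^t)+S_i^{(t)}\nu_{i,t}\bigr).
\end{align*}
Then $z_t=e_t+\mathcal O(\alpha_t)$. Substitute \eqref{eq:poisson} in \eqref{eq:fedavg}, and use $p_i=mq_i$ and $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$:
\[
z_{t+1}=z_t-\alpha_t\nabla F(\theta^*+z_t)-\alpha_tW_t+\mathcal O(\alpha_t^2).
\]
The vector $W_t$ is centered given the past. If $\theta^t$ is replaced by $\theta^*$ in its first term, its second moment is at most $\Psi$, because the summands are orthogonal and $\sum_ip_i=m$. Also,
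\[
\|z-\alpha\nabla F(\theta^*+z)\|^2\le(1-2\mu\alpha+L^2\alpha^2)\|z\|^2 .
\]
With $u_t=\E\|z_t\|^2$, we obtain for large $t$
\begin{multline}\label{eq:sa}
u_{t+1}\le(1-2\mu\alpha_t)u_t\\
+\alpha_t^2\bigl(\Psi+O(u_t+\sqrt{u_t}+\alpha_t)\bigr).
\end{multline}
In particular, $u_{t+1}\le(1-\mu\alpha_t)u_t+O(\alpha_t^2)$ for large $t$. Multiplying by $t+\gamma$ and summing gives $u_t=O(\log t/t)$. The error term in \eqref{eq:sa} thus tends to zero. Now multiply \eqref{eq:sa} by $(t+\gamma)(t+\gamma-1)$ and sum. The terms in $u_t$ telescope, and $\limsup tu_t\le\Psi/\mu^2$. The same bound holds for $e_t$, since $z_t-e_t$ is $O(1/t)$ in $L^2$.

In the quadratic case, $\nabla F(\theta^*+z)=\mu z$, and the second moment above equals $\Psi$. So \eqref{eq:sa} holds with equality, and the same summation gives the limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
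\bibitem{jw1} A.~Javani and Z.~Wang, ``Load balancing in federated learning,'' arXiv:2408.00217.
\bibitem{jw2} A.~Javani and Z.~Wang, ``Balancing client participation in federated learning using AoI,'' arXiv:2505.05099.
\bibitem{fraboni} Y.~Fraboni, R.~Vidal, L.~Kameni, and M.~Lorenzi, ``A general theory for client sampling in federated learning,'' in \emph{Int. Workshop on Trustworthy Federated Learning}, 2022.
\bibitem{wangji} S.~Wang and M.~Ji, ``A unified analysis of federated learning with arbitrary client participation,'' arXiv:2205.13648.
\bibitem{rodio} A.~Rodio et al., ``Federated learning under heterogeneous and correlated client availability,'' arXiv:2301.04632.
\bibitem{sun} Z.~Sun et al., ``Debiasing federated learning with correlated client participation,'' arXiv:2410.01209.
\bibitem{hu1} J.~Hu, V.~Doshi, and D.~Y. Eun, ``Efficiency ordering of stochastic gradient descent,'' in \emph{NeurIPS}, 2022.
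\bibitem{hu2} J.~Hu, Y.-T. Ma, and D.~Y. Eun, ``Does worst-performing agent lead the pack? Analyzing agent dynamics in unified distributed SGD,'' arXiv:2409.17499.
\bibitem{aldous} D.~Aldous and L.~Shepp, ``The least variable phase type distribution is Erlang,'' \emph{Stochastic Models}, vol.~3, 1987.
\bibitem{ocinneide} C.~A. O'Cinneide, ``Phase-type distributions and majorization,'' \emph{Ann. Appl. Probab.}, vol.~1, 1991.
\bibitem{telek} M.~Telek, ``The minimal coefficient of variation of discrete phase type distributions,'' in \emph{3rd Int. Conf. on Matrix-Analytic Methods in Stochastic Models}, 2000.
\bibitem{budroni} C.~Budroni, G.~Vitagliano, and M.~P. Woods, ``Ticking-clock performance enhanced by nonclassical temporal correlations,'' arXiv:2005.04241.
\bibitem{olamaei} B.~Olamaei, F.~Meier, C.~Budroni, P.~Bakhshinezhad, and G.~Vitagliano, ``Least variable quantum counting processes,'' arXiv:2608.26240.
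\bibitem{woods} M.~P. Woods, R.~Silva, G.~P\"utz, S.~Stupar, and R.~Renner, ``Quantum clocks are more precise than classical ones,'' arXiv:1806.00491.
\bibitem{hajek} B.~Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, 1985.
\bibitem{karp} F.~I. Karpelevi\v{c}, ``On the characteristic roots of matrices with nonnegative elements,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~15, 1951.
\bibitem{ito} H.~Ito, ``A new statement about the theorem determining the region of eigenvalues of stochastic matrices,'' \emph{Linear Algebra Appl.}, vol.~267, 1997.
\bibitem{johnson} C.~R. Johnson and P.~Paparella, ``A matricial view of the Karpelevi\v{c} theorem,'' arXiv:1611.06970.
\bibitem{kirkland} S.~Kirkland and H.~\v{S}migoc, ``Stochastic matrices realising the boundary of the Karpelevi\v{c} region,'' \emph{Linear Algebra Appl.}, vol.~635, 2022.
\bibitem{dd} N.~Dmitriev and E.~Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~10, 1946.
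\bibitem{verbeken} B.~Verbeken and V.~Ginis, ``A proof of the Karpelevi\v{c} theorem via invariant polygons,'' arXiv:2609.26058.
\bibitem{torus} ``A proof of the Karpelevi\v{c} theorem by cycles on a torus,'' arXiv:2612.43093.
\bibitem{scott} A.~D. Scott and A.~D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol.~118, 2005.
\bibitem{motzkin} T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.
\end{thebibliography}
\end{document}
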